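\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof and a Counterexample\\
for Optimal Iterative Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Krishnan and Mart\'inez on multi-agent optimal
transport, which asserts that a certain stochastic process carries a
probability measure to a target through optimal stages. Their paper describes
the update in two ways that it treats as equivalent: through a Kantorovich
potential, and through the geodesic from an agent to its destination. For the
geodesic update, which is the one their proof analyzes, we derive both
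conclusions of the theorem from one chain of inequalities and the mean of a
uniform variable. The argument gives a geometric rate and needs no regularity
of the measures. For the potential update, which is the one in their formal
statement, the theorem is false: there is an explicit orbit of period two in
every dimension and for every step bound. We also determine exactly when a
stage of the potential update is optimal.
\end{abstract}

\section{Introduction}
We study how a population of agents with law $\mu_0$ can be brought to a
target law $\mu^*$ by random moves of length at most $\epsilon$, at no more
than the optimal transport cost. Krishnan and Mart\'inez~\cite{KM} base a
distributed deployment algorithm on such a process. Their main result is
\cite[Theorem~2, ``Stochastic process for optimal iterative transport'']{KM}.
It asserts that every stage of the process is optimal and that the laws
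converge to $\mu^*$.

In the statement of that theorem, an agent at $x$ samples from the minimizers
of a proximal problem for the Kantorovich potential. The commentary after the
statement, and both parts of the proof, identify these minimizers with the
geodesic from $x$ to its destination $T(x)$, truncated at length $\epsilon$.
The two sets can differ, because the minimizers may extend beyond $T(x)$. We
show that the theorem is therefore \emph{false as literally stated}, and we
give a short proof of the whole theorem for the geodesic process that
\cite{KM} describes and analyzes.

\textbf{Related work.}
The only earlier argument for the theorem that we know of is the one
in~\cite{KM}. It uses almost everywhere differentiability of the potential,
the existence of Monge maps, an interchange of infimum and integral,
Prokhorov's theorem, and an analysis of accumulation points by contradiction.
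It gives no rate. We use instead the classical computation showing that
McCann's displacement interpolation~\cite{McCann} is a geodesic; see
\cite[Chapter~5]{Santambrogio}. In swarm control with quadratic cost, feedback
along such geodesics is studied by Emerick and Bamieh~\cite{EB}. Lee and
Singh~\cite{LS} prove descent of a transport surrogate by keeping the old
coupling as a competitor after the agents move, a device that we also use.

The closest work on updates driven by a potential is that of Milne, Bilocq and
Nachman~\cite{MBN1,MBN2}. They stress that, for a distance cost, the potential
gives the direction of transport but not its length, so that gradient steps
can overshoot. For Euclidean steps shorter than the least transport distance,
they show that the potential remains optimal and that the cost drops by
exactly the step size. This yields geometric decay over an initial range of
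iterations. Our counterexample is an instance of the overshoot they describe.
Its two moves, to a uniform point on the left or on the right in an interval,
are those of a Markov chain of Diaconis and Freedman~\cite{DF}.

\textbf{Contributions.}
Theorem~\ref{thm:main} proves both conclusions of \cite[Theorem~2]{KM} for the
geodesic process. It allows arbitrary measures and arbitrary optimal
couplings, gives an explicit rate, and uses none of the five tools listed
above. Theorem~\ref{thm:cycle} refutes both conclusions for the literal
process. Theorem~\ref{thm:literal} shows what remains true for that process.
The proof of Theorem~\ref{thm:main} is independent of the other two theorems.
No result of~\cite{KM} is used. In particular, the optimality conditions of
\cite[Theorem~1]{KM} are not needed, and we do not treat them.

\textbf{Paper outline.}
Section~\ref{sec:prelim} fixes notation and recalls Kantorovich duality.
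Section~\ref{sec:geodesic} defines the two processes and states the
convergence theorem. Section~\ref{sec:potential} examines the literal process,
and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices;
the complete convergence proof consists of Appendices~\ref{app:lemma}
and~\ref{app:main}.

\section{Mathematical preliminaries}\label{sec:prelim}
\subsection{Notation}
Throughout, $\Omega\subset\mathbb{R}^d$ is a compact convex domain,
$|\cdot|$ is the Euclidean norm, and $c$ is a continuous metric on $\Omega$
with diameter $D>0$. The Borel probability measures on $\Omega$ form the set
$\mathcal{P}(\Omega)$, and $X\sim\mu$ means that $X$ has law $\mu$. A
\emph{geodesic segment from $x$ of length $L\ge0$} is the image of a curve
$\gamma:[0,L]\to\Omega$ with $\gamma(0)=x$ and
$c(\gamma(s),\gamma(t))=|s-t|$ for all $s,t$. \emph{Uniform} sampling refers
to normalized arclength, which may be either Euclidean arclength or
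$c$-arclength. Sampling from a single point returns that point.

\subsection{Primal and dual formulations of the transport cost}
The Kantorovich--Rubinstein theorem
\cite[Theorems~4.1 and~5.10]{Villani} states that, for all
$\mu,\nu\in\mathcal{P}(\Omega)$, the optimal transport cost satisfies
\begin{equation}\label{eq:duality}
 C(\mu,\nu)=\min_{X\sim\mu,\;Y\sim\nu}\E\,c(X,Y)
 =\max_{\phi}\int_\Omega\phi\,d(\mu-\nu),
\end{equation}
where $\phi$ ranges over the functions with $|\phi(x)-\phi(y)|\le c(x,y)$, and
that both extrema are attained. A minimizing pair $(X,Y)$ is an \emph{optimal
coupling}, and a maximizer $\phi$ is a \emph{potential} for $(\mu,\nu)$.
Writing $\mu-\mu^*=(\mu-\nu)+(\nu-\mu^*)$ in the maximum gives
\begin{equation}\label{eq:triangle}
 C(\mu,\mu^*)\le C(\mu,\nu)+C(\nu,\mu^*).
\end{equation}

\section{Optimal iterative transport along geodesics}\label{sec:geodesic}
We work with the same class of costs as~\cite{KM}.

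\begin{assumption}[\textbf{\emph{Conformal cost}}]\label{ass:cost}
There is a strictly positive $\xi\in C^1(\Omega)$ such that $c(x,y)$ is the
infimum of $\int_0^1\xi(\gamma(t))\,|\dot\gamma(t)|\,dt$ over $C^1$ curves in
$\Omega$ from $x$ to $y$.
\end{assumption}

This assumption is in force from now on. Since $\Omega$ is convex, it gives
\begin{equation}\label{eq:bilip}
 (\min\xi)\,|x-y|\le c(x,y)\le(\max\xi)\,|x-y|.
\end{equation}
As in every compact length space, any two points of $(\Omega,c)$ are joined by
a geodesic segment \cite[Section~2.5]{BBI}.

Fix $\epsilon>0$ and a target $\mu^*\in\mathcal{P}(\Omega)$. For a process
with $X(k)\sim\mu_k$, the two conclusions of \cite[Theorem~2]{KM} are
\begin{gather}
 \mu_{k+1}\in\arg\min_{\nu\in\mathcal{P}(\Omega)}
 \bigl\{C(\mu_k,\nu)+C(\nu,\mu^*)\;:\;C(\mu_k,\nu)\le\epsilon\bigr\}
 \tag{I}\label{eq:I}
\end{gather}
at every stage $k$, and
\begin{gather}
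 C(\mu_k,\mu^*)\to0\quad\text{as }k\to\infty. \tag{II}\label{eq:II}
\end{gather}
By~\eqref{eq:triangle}, the objective in~\eqref{eq:I} is at least
$C(\mu_k,\mu^*)$, and $\nu=\mu_k$ attains this value. Hence~\eqref{eq:I} is
equivalent to
\begin{equation}\label{eq:split}
 C(\mu_k,\mu_{k+1})\le\epsilon
 \quad\text{and}\quad
 C(\mu_k,\mu_{k+1})+C(\mu_{k+1},\mu^*)=C(\mu_k,\mu^*).
\end{equation}

We now separate the two descriptions of the update.

\medskip\noindent\textbf{Potential rule.}
Take a potential $\phi_k$ for $(\mu_k,\mu^*)$. Given $X(k)=x$, draw $X(k+1)$
uniformly from
\begin{equation}\label{eq:M}
 \mathcal{M}_k(x)=\arg\min_{z:\,c(x,z)\le\epsilon}\bigl[c(x,z)+\phi_k(z)\bigr]
 =\bigl\{z\in\Omega:\phi_k(x)-\phi_k(z)=c(x,z)\le\epsilon\bigr\}.
\end{equation}
The second equality holds because $c(x,z)+\phi_k(z)\ge\phi_k(x)$, with
equality at $z=x$.

\medskip\noindent\textbf{Geodesic rule.}
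Take a destination $Y(k)\sim\mu^*$ such that $(X(k),Y(k))$ is an optimal
coupling, and a measurably chosen geodesic segment from $X(k)$ to $Y(k)$.
Given these, draw $X(k+1)$ uniformly from the initial part of the segment of
length $\min\{\epsilon,c(X(k),Y(k))\}$.

\medskip
The formal statement in~\cite{KM} uses the potential rule. Its commentary and
proof use the geodesic rule with $Y(k)=T_k(X(k))$, where $T_k$ is an optimal
map from $\mu_k$ to $\mu^*$.

The one estimate we need says that the mean step is at least a fixed fraction
of the remaining cost. Set
\[
 \kappa=\frac{\min\xi}{\max\xi},\qquad
 \alpha=\frac{\kappa}{2}\min\Bigl\{1,\frac{\epsilon}{D}\Bigr\}
 \in\Bigl(0,\frac12\Bigr].
\]

\begin{lemma}[\textbf{\emph{Lower bound on the mean step}}]\label{lem:step}
Let $X,Y$ be random points of $\Omega$, and let $S$ be a random geodesic
segment from $X$ of length $L\ge\min\{\epsilon,c(X,Y)\}$. If $Z$ is uniform on
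$S$ given $(X,Y,S)$, then $\E\,c(X,Z)\ge\alpha\,\E\,c(X,Y)$.
\end{lemma}

Under the geodesic rule no agent passes its destination, so the remaining cost
drops by the whole mean step. This leads to the main result.

\begin{theorem}[\textbf{\emph{Optimal stages and geometric convergence}}]
\label{thm:main}
Let $\epsilon>0$ and $\mu_0,\mu^*\in\mathcal{P}(\Omega)$ be arbitrary, and let
$X(k)\sim\mu_k$ follow the geodesic rule. Then~\eqref{eq:I} holds at every
stage, and
\[
 C(\mu_k,\mu^*)\le(1-\alpha)^k\,C(\mu_0,\mu^*)\qquad\text{for all }k\ge0.
\]
In particular, \eqref{eq:II} holds.
\end{theorem}

The measures need not be absolutely continuous. Optimal couplings and
geodesics need not be unique, and they may be chosen afresh at each stage.
Whenever $\mathcal{M}_k(x)$ is the truncated geodesic towards $T_k(x)$, as
\cite{KM} takes it to be, the potential rule is a special case of the geodesic
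rule and Theorem~\ref{thm:main} applies to it.

\section{Iterative transport by the potential rule}\label{sec:potential}
\subsection{An orbit of period two}
Take $\Omega=[0,1]$ with the Euclidean cost, $\epsilon=1$, $\mu^*$ uniform,
and $d\mu_0=2x\,dx$. The potential is $\phi_0(x)=x$ and the monotone optimal
map is $T_0(x)=x^2$. The geodesic rule samples from $[x^2,x]$, whereas
$\mathcal{M}_0(x)=[0,x]$. Now $\mu_0$ is the law of the larger of two
independent uniform variables, and sampling from $[0,x]$ produces the law of
the smaller one. The potential then changes sign, and the next step
restores~$\mu_0$. Placing small copies of this example side by side gives the
following result.

\begin{theorem}[\textbf{\emph{Failure of the literal statement}}]
\label{thm:cycle}
Let $d\ge1$, $\Omega=[0,1]^d$ and $\xi\equiv1$, and let $\mu^*$ be Lebesgue
measure. Given $\epsilon>0$, choose an integer $n\ge1/\epsilon$, and set
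\[
 h=1/n,\qquad u(x)=\operatorname{dist}(nx_1,2\mathbb{Z}),\qquad
 d\mu^+=2u\,dx,\qquad d\mu^-=2(1-u)\,dx.
\]
Start the potential rule from $\mu_0=\mu^+$. For every choice of potentials,
$\mu_k=\mu^+$ for even $k$ and $\mu_k=\mu^-$ for odd $k$, and
\[
 C(\mu_k,\mu^*)=h/6,\qquad C(\mu_k,\mu_{k+1})=h/3\qquad\text{for all }k.
\]
Thus \eqref{eq:I} fails at every stage, and \eqref{eq:II} fails.
\end{theorem}

All the measures here are absolutely continuous, so the hypotheses of
\cite[Theorem~2]{KM} are met. The potentials are unique up to constants, and
almost every $\mathcal{M}_k(x)$ is a straight segment of positive length. The
failure therefore does not depend on any convention for degenerate cases.

\subsection{Range of validity}
The next theorem identifies the optimal stages of the potential rule. It also
shows that \eqref{eq:I} implies \eqref{eq:II} when the sampling sets are
segments, even if those segments extend beyond the destinations.

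\begin{theorem}[\textbf{\emph{Optimal stages of the potential rule}}]
\label{thm:literal}
Let $X(k)\sim\mu_k$ follow the potential rule, and fix a stage $k$.
\begin{enumerate}
\item[(a)] Conclusion~\eqref{eq:I} holds at stage $k$ if and only if $\phi_k$
is also a potential for $(\mu_{k+1},\mu^*)$.
\item[(b)] If \eqref{eq:I} holds at stage $k$, and $\mathcal{M}_k(x)$ is a
geodesic segment from $x$ for $\mu_k$-almost every $x$, then
$C(\mu_{k+1},\mu^*)\le(1-\alpha)\,C(\mu_k,\mu^*)$.
\end{enumerate}
\end{theorem}

The segment condition in (b) is asserted in~\cite{KM} in general. It is
automatic when $\xi\equiv1$ and $\mu_k$ is absolutely continuous. Indeed, if
$z\in\mathcal{M}_k(x)\setminus\{x\}$, then $\phi_k$ decreases at unit rate
along $[x,z]$, so $[x,z]\subset\mathcal{M}_k(x)$. At an interior point $x$
where $\phi_k$ is differentiable, this forces $(z-x)/|z-x|=-\nabla\phi_k(x)$,
so the closed set $\mathcal{M}_k(x)$ is a segment. By Rademacher's theorem,
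almost every $x$ is such a point.

\begin{remark}[\textbf{\emph{Another sampling law does not help}}]
Let $\phi$ be a potential for $(\mu,\mu^*)$, and put
$\nu_t=(1-t)\mu^*+t\mu$ for $0<t\le1$. By~\eqref{eq:duality}, $\phi$ is a
potential for every $(\nu_t,\mu^*)$, and $C(\nu_t,\mu^*)=t\,C(\mu,\mu^*)$.
Consider any transition kernel supported on the sets~\eqref{eq:M} that depends
on the current law only through $\phi$, and let $m(x)$ be its mean step length
from $x$. Identity~\eqref{eq:stepcost} below holds for every such kernel. If
the step from $\nu_t$ satisfies~\eqref{eq:I}, then~\eqref{eq:split} gives
\[
 (1-t)\int m\,d\mu^*\le\int m\,d\nu_t\le t\,C(\mu,\mu^*).
\]
If this holds for all $t$, then $m=0$ holds $\mu^*$-almost everywhere. For a
target with positive density, the kernel then leaves every absolutely
continuous law unchanged. A valid update must therefore use more information
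about the current law than its potential.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For agents that sample along geodesics to their destinations, optimality of
the stages and geometric convergence follow from the triangle inequality and a
bound on the mean step. For agents that sample from all proximal minimizers of
the potential, both conclusions can fail. The geodesic rule requires
destinations, so Theorem~\ref{thm:main} does not by itself justify the
distributed algorithm of~\cite{KM}, whose moves use only an estimated
potential. The error in our counterexample is at most $\epsilon/6$, and we
leave open whether the potential rule always approaches a neighborhood of the
target that shrinks with~$\epsilon$.

\appendix

\section{Proof of the Lemma}
\subsection{Proof of Lemma~\ref{lem:step}}\label{app:lemma}
Condition on $(X,Y,S)$, suppose that $L>0$, and let $\gamma:[0,L]\to\Omega$
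parametrize $S$. Write $Z=\gamma(\tau)$, so that $c(X,Z)=\tau$. For
$c$-arclength, $\tau$ is uniform on $[0,L]$. For Euclidean arclength, its
density is proportional to $|\dot\gamma|$, which lies between $1/\max\xi$ and
$1/\min\xi$ almost everywhere by~\eqref{eq:bilip}. In both cases the density
is at least $\kappa/L$. Since $c(X,Y)\le D$, we obtain
\[
 \E\bigl[c(X,Z)\mid X,Y,S\bigr]\ge\frac{\kappa L}{2}
 \ge\frac{\kappa}{2}\min\{\epsilon,c(X,Y)\}\ge\alpha\,c(X,Y).
\]
This also holds when $L=0$. Taking expectations proves the lemma. \qed

\section{Proofs of the Theorems}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $X=X(k)$, $Y=Y(k)$ and $Z=X(k+1)$, with laws $\mu_k$, $\mu^*$ and
$\mu_{k+1}$. Since $Z$ lies on a geodesic segment from $X$ to $Y$, we have
$c(X,Z)+c(Z,Y)=c(X,Y)$. By~\eqref{eq:triangle}, the definition of $C$, and the
optimality of $(X,Y)$,
\begin{align*}
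 C(\mu_k,\mu^*)
 &\le C(\mu_k,\mu_{k+1})+C(\mu_{k+1},\mu^*)\\
 &\le\E\,c(X,Z)+\E\,c(Z,Y)=\E\,c(X,Y)=C(\mu_k,\mu^*).
\end{align*}
Hence equality holds throughout. The second inequality holds term by term, so
$C(\mu_k,\mu_{k+1})=\E\,c(X,Z)\le\epsilon$. This proves~\eqref{eq:split}, and
thus~\eqref{eq:I}. By Lemma~\ref{lem:step},
\[
 C(\mu_{k+1},\mu^*)=C(\mu_k,\mu^*)-\E\,c(X,Z)\le(1-\alpha)\,C(\mu_k,\mu^*),
\]
and induction on $k$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:cycle}}
Cut $\Omega$ into the slabs $jh\le x_1\le(j+1)h$, for $0\le j<n$. On each
slab, $u$ is affine, equal to $0$ on one face and to $1$ on the opposite face.
Outside a null set, a point is determined by its slab, the value of $u$, and
$(x_2,\dots,x_d)$. These three coordinates are independent under each of
$\mu^*$, $\mu^+$ and $\mu^-$. The first and third are uniform, and $u$ has
density $1$, $2t$ and $2(1-t)$ on $[0,1]$, respectively.

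\emph{(i) Potentials and costs.}
Put $s=h\,\partial_1u\in\{-1,1\}$ and $w=hu(1-u)$. Inside each slab, $s$ is
constant, $w>0$, and $\partial_1(sw)=1-2u$. On the two faces, $w=0$. For any
$1$-Lipschitz function $\psi$, integration by parts in $x_1$ on each slab
gives
\[
 \int\psi\,d(\mu^+-\mu^*)=\int\psi\,(2u-1)\,dx
 =\int sw\,\partial_1\psi\,dx\le\int w\,dx=\frac h6.
\]
Equality holds exactly when $\partial_1\psi=s$ almost everywhere. As
$|\nabla\psi|\le1$, this means $\nabla\psi=\nabla(hu)$ almost everywhere. So
the potentials for $(\mu^+,\mu^*)$ are exactly $hu+\mathrm{const}$, and
$C(\mu^+,\mu^*)=h/6$. Since $\mu^--\mu^*=-(\mu^+-\mu^*)$, the potentials for
$(\mu^-,\mu^*)$ are exactly $-hu+\mathrm{const}$, and $C(\mu^-,\mu^*)=h/6$.
Since $\mu^+-\mu^-=2(\mu^+-\mu^*)$, we also have $C(\mu^+,\mu^-)=h/3$.

\emph{(ii) The orbit.}
Suppose that $\mu_k=\mu^+$, and let $x$ lie inside a slab. The equality
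$hu(x)-hu(z)=|x-z|$ holds exactly when $z-x$ is parallel to the first axis and
$hu$ decreases at unit rate along $[x,z]$. These points $z$ form the
perpendicular segment from $x$ to the face $u=0$ of its slab. Its length is at
most $h\le\epsilon$, so it equals $\mathcal{M}_k(x)$. The update therefore
keeps the slab and $(x_2,\dots,x_d)$, and replaces $u$ by a uniform point of
$[0,u]$. The new density of $u$ at $v\in(0,1)$ is
\[
 \int_v^1\frac{2t}{t}\,dt=2(1-v),
\]
so $\mu_{k+1}=\mu^-$. If $\mu_k=\mu^-$, the same reasoning with the potential
$-hu$ replaces $u$ by a uniform point of $[u,1]$. The new density is
\[
 \int_0^v\frac{2(1-t)}{1-t}\,dt=2v,
\]
so $\mu_{k+1}=\mu^+$.

At every stage we thus have
$C(\mu_k,\mu_{k+1})+C(\mu_{k+1},\mu^*)=h/2$ and $C(\mu_k,\mu^*)=h/6$. This
violates both~\eqref{eq:split} and~\eqref{eq:II}. \qed

\subsection{Proof of Theorem~\ref{thm:literal}}
\emph{(a)} Write $X=X(k)$ and $Z=X(k+1)$. By~\eqref{eq:M}, we have
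$c(X,Z)=\phi_k(X)-\phi_k(Z)\le\epsilon$. The mean of this quantity is at least
$C(\mu_k,\mu_{k+1})$ by the minimum in~\eqref{eq:duality}, and at most
$C(\mu_k,\mu_{k+1})$ by the maximum. Hence
\begin{equation}\label{eq:stepcost}
 C(\mu_k,\mu_{k+1})=\E\,c(X,Z)=\int\phi_k\,d(\mu_k-\mu_{k+1})\le\epsilon.
\end{equation}
Since $C(\mu_k,\mu^*)=\int\phi_k\,d(\mu_k-\mu^*)$, condition~\eqref{eq:split}
reduces to $C(\mu_{k+1},\mu^*)=\int\phi_k\,d(\mu_{k+1}-\mu^*)$. This says that
$\phi_k$ is a potential for $(\mu_{k+1},\mu^*)$.

\emph{(b)} The claim concerns only laws, so we may first draw an optimal
coupling $(X,Y)$ of $\mu_k$ and $\mu^*$, and then draw $Z$ uniformly from
$\mathcal{M}_k(X)$. By~\eqref{eq:duality}, $\phi_k(X)-\phi_k(Y)=c(X,Y)$ almost
surely. Let $z$ be the point at distance $\min\{\epsilon,c(X,Y)\}$ from $X$ on
a geodesic segment from $X$ to $Y$. The inequalities
\[
 \phi_k(X)-\phi_k(z)\le c(X,z),\qquad \phi_k(z)-\phi_k(Y)\le c(z,Y)
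\]
add up to an equality, so both are equalities and $z\in\mathcal{M}_k(X)$. The
segment $\mathcal{M}_k(X)$ therefore has length at least
$\min\{\epsilon,c(X,Y)\}$. By~\eqref{eq:split}, \eqref{eq:stepcost} and
Lemma~\ref{lem:step},
\[
 C(\mu_{k+1},\mu^*)=C(\mu_k,\mu^*)-\E\,c(X,Z)\le(1-\alpha)\,C(\mu_k,\mu^*),
\]
as claimed. \qed

\end{document}
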